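\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\up}[1]{{\uparrow_{#1}}}
\newcommand{\down}{{\downarrow}}
\newcommand{\drain}{{\dagger}}

\begin{document}

\title{A Short Proof that \textit{Magic: The Gathering}\\ is Turing Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Churchill, Biderman and Herrick proved that no algorithm can tell who wins a two-player game of \textit{Magic: The Gathering}, even when every remaining move is forced. We give a simpler proof. Their machine runs on 22 different cards and spends several turns on each step. Ours runs on five, prepared in advance by other spells, and never leaves one phase of one turn. The game's own stack executes a short list of rewriting rules that simulates a universal register machine. While it runs, the players can do nothing but pass, and the first player wins exactly when a given Turing machine halts. As in the original proof, the position can be reached with a 60-card Legacy deck, given a suitable opening hand and an opponent who does not interfere with the set-up.
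\end{abstract}

\section{Introduction}
In the trading card game \textit{Magic: The Gathering}, many cards act on their own: when a stated event occurs, an ability triggers, and its effect may trigger further abilities. A game can therefore continue long after its players have made their last decision. Churchill, Biderman and Herrick \cite{cbh} showed that such a game can carry out an arbitrary computation. This paper gives a shorter route to their theorem.

Call the players Alice and Bob. A position is \emph{forced} if, from that point on, neither player ever has more than one legal option, apart from conceding. We read this strictly: choosing between two identical tokens, or ordering two simultaneous triggers, counts as having more than one option.

\begin{thm}[Churchill, Biderman and Herrick]\label{thm:main}
From a Turing machine and its input one can compute a forced position of two-player \textit{Magic} in which Alice wins if the machine halts, and play continues for ever if it does not. Alice can reach this position on the first turn with a fixed 60-card Legacy deck, provided that she has a suitable opening hand and Bob takes no action during the set-up. In particular, the outcome of a forced position is undecidable.
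\end{thm}

\subsection{Previous Work}
Churchill \cite{churchill} built a Turing machine in \textit{Magic} that needed the players' cooperation while it ran. The proof in \cite{cbh} removes that need. It implements Rogozhin's $(2,18)$ universal Turing machine \cite{rogozhin} with a tape of creature tokens, a cycle of four spells that Alice is compelled to cast, and phasing to change state. Biderman \cite{biderman} extended that construction to show that optimal play is non-arithmetic. Yin and Churchill \cite{yin} gave another construction with forced moves, a microcontroller designed for speed and ease of programming. Related results are known for \textit{Yu-Gi-Oh!} \cite{yugioh} and \textit{Riftbound} \cite{riftbound}. The \textit{Riftbound} machine also runs within one turn, although its moves are not forced.

The closest work in spirit is that of ais523 and other hobbyists on the Waterfall Model and its ``flooding'' variant \cite{ais}. It is informal, and we describe it from memory. In these models all counters fall together, and a counter that reaches zero causes additions to the counters. Their \textit{Magic} implementations store counters as toughness and also use very few cards. As we recall them, they perform the additions by many simultaneous triggers, which a player must put in order, so they are not forced in the strict sense. They also need a separate proof that the intermediate model is universal.

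\subsection{Our Contribution}
Our contribution is the proof. We treat the stack as a word that is rewritten at its left end, and we simulate an ordinary register machine directly, by the six lines (\ref{r:P})--(\ref{r:halt}) below. Two observations keep the argument short. First, a conditional jump need not cancel the branch it does not take, because that branch can stay buried on the stack for ever. Second, every update of the registers can be assembled from two shared subroutines that change one token at a time and then lower all the tokens together. No event triggers two abilities of the same player, so the absence of choices is immediate.

Several ingredients are borrowed. From \cite{cbh} we take edited copies of \textbf{Rotlung Reanimator}, the storage of data as toughness, and most of the set-up. The end-of-tape device in that paper already uses a token that dies on arrival, and fixes the order of two triggers by giving one to each player. To the work around \cite{ais} we owe the combination of selective increments with a global decrement, for which we recall \textbf{Hungry Lynx} and \textbf{Noxious Ghoul} being used, and the idea that the counter which reaches zero determines what happens next.

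\subsection{Overview}
Section \ref{prelim} collects the rules and the one theorem that we cite. Section \ref{overview} introduces the five cards. Section \ref{full} defines the position and proves that it is forced and computes correctly. Section \ref{discussion} compares the two proofs and completes Theorem \ref{thm:main} by reaching the position from a legal deck.

\section{Preliminaries}\label{prelim}
\subsection{Rules of the Game}
Abilities that have triggered wait on the \emph{stack}. We use three facts from the \textit{Comprehensive Rules} \cite{rules}.

\begin{itemize}
\item[R1] When both players pass priority in succession, the top object of the stack resolves. While the stack is nonempty, the phase cannot end and no land can be played.
\item[R2] Before anyone receives priority, creatures with toughness at most $0$ die and a player with no life loses. Abilities that have triggered are then put on the stack, those of the player whose turn it is going first (704.3, 704.5, 603.3b). On Alice's turn, therefore, Bob's trigger lands above hers.
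\item[R3] A resolving spell or ability that modifies the types, power or toughness of creatures affects only the creatures present when it resolves (611.2c).
\end{itemize}

\subsection{Register Machines}
A \emph{register machine} \cite{minsky} has finitely many registers, each holding a nonnegative integer, and finitely many states, including an initial state $q_0$ and a halting state $h$. Each state other than $h$ carries one instruction, of one of two kinds.
\begin{itemize}
\item An \emph{increment} $(r,q')$ adds $1$ to register $r$ and goes to $q'$.
\item A \emph{test} $(r,q',q'')$ subtracts $1$ from $r$ and goes to $q'$ if $r$ is positive. If $r$ is zero, it goes to $q''$.
\end{itemize}

\begin{thm}[Korec \cite{korec}; see also {\cite[Section 2.1]{ipv}}]\label{thm:korec}
There is a register machine $U$ with 9 increments and 13 tests that has the following property. From a Turing machine and its input one can compute initial register values on which $U$ halts if and only if the Turing machine halts.
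\end{thm}

This theorem takes the place of Rogozhin's in \cite{cbh}. We never look at the program of $U$. Its size matters only because \textit{Magic} has finitely many creature types.

\section{An Overview of the Construction}\label{overview}
\subsection{The Cards}
The machine consists of copies of four creatures and one enchantment.\footnote{The texts of \textbf{Rotlung Reanimator} and \textbf{Artificial Evolution} follow \cite{cbh}. Other card texts and the rule numbers are given from memory, and may differ in wording or numbering from the current official versions.}
\begin{itemize}
\item \textbf{Rotlung Reanimator}: ``Whenever Rotlung Reanimator or another Cleric dies, create a 2/2 black Zombie creature token.''
\item \textbf{Hungry Lynx}: ``Whenever a Rat dies, put a $+1/+1$ counter on each Cat you control.'' It also gives its controller's Cats protection from Rats, and has an ability that triggers in its controller's end step.
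\item \textbf{Noxious Ghoul}: ``Whenever Noxious Ghoul or another Zombie enters the battlefield, all non-Zombie creatures get $-1/{-1}$ until end of turn.''
\item \textbf{Vengeful Dead}: ``Whenever Vengeful Dead or another Zombie dies, each opponent loses 1 life.''
\item \textbf{Engineered Plague}: ``As Engineered Plague enters the battlefield, choose a creature type. All creatures of the chosen type get $-1/{-1}$.''
\end{itemize}
During the set-up, \textbf{Artificial Evolution} lets us replace a creature type in the text of any one copy by any other type except Wall. The change lasts indefinitely.

\subsection{The Controller}
Most of our creature types serve as \emph{labels}. Each label is named by two Plagues, so a 2/2 token of that type dies as soon as it is created. We let it trigger at most one ability of Bob's and at most one of Alice's. Creating the token thus acts as a procedure call: Bob's ability runs, together with everything it causes, and then Alice's runs.

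\subsection{The Registers}
Each test of $U$ has a token of its own, whose toughness is one more than the value of the register that it tests. A register with several tests is stored several times. To perform a test, we lower the toughness of its token by one. The token dies exactly when the register is zero, and its type then identifies the test. Its death triggers the creation of a replacement and a jump to the correct state.

\section{The Full Construction}\label{full}
\subsection{The Program}
Number the tests of $U$ from $1$ to $k=13$ so that tests of the same register are consecutive. For each register $r$, choose $0\le a_r\le b_r\le k$ such that test $i$ examines $r$ exactly when $a_r<i\le b_r$.

The \emph{symbols} are the register symbols $T_1,\dots,T_k$ and the labels. The labels are the states of $U$ together with $P_0,\dots,P_k$, $Q_0,\dots,Q_k$ and $D$. An \emph{action} is a symbol, or one of $\up{1},\dots,\up{k}$, $\down$, $\drain$. Table \ref{tab:actions} gives the meaning of each action. Every symbol $x$ has one rule $x\to\rho(x)$, where $\rho(x)$ is a word of actions:
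\begin{align}
P_i&\to\up{i}\,P_{i-1}, \qquad P_0\to\varepsilon, \label{r:P}\\
Q_{i-1}&\to\up{i}\,Q_i, \qquad\quad Q_k\to\down, \label{r:Q}\\
q&\to P_{b_r}Q_{a_r}\;q', \label{r:inc}\\
q&\to P_{j-1}Q_j\;\up{j}\;P_{a_r}Q_{b_r}\;q', \label{r:test}\\
T_j&\to T_j\;q'', \label{r:zero}\\
h&\to D\,h, \qquad\qquad D\to\drain. \label{r:halt}
\end{align}
Here $1\le i\le k$ and $\varepsilon$ is the empty word. Rule (\ref{r:inc}) is included when $q$ carries the increment $(r,q')$. Rules (\ref{r:test}) and (\ref{r:zero}) are included when $q$ carries test number $j$ and that test is $(r,q',q'')$.

We split each rule $x\to\alpha_1\cdots\alpha_n$ with $n\ge3$ into $x\to\alpha_1x'$ and $x'\to\alpha_2\cdots\alpha_n$, where $x'$ is a fresh \emph{auxiliary} label, and repeat until no rule has more than two actions. This adds one label per increment and four per test. Counting register symbols, states, subroutine labels, $D$ and auxiliary labels, we have
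\[
13+23+28+1+(9+4\cdot13)=126
\]
symbols. \textit{Magic} has more than 200 creature types (205.3m), so we may identify the symbols with distinct types other than Cleric, Zombie, Rat, Cat and Wall.

\begin{table*}[t]
\caption{The creature that implements one action in the rule for $x$}
\label{tab:actions}
\centering
\begin{tabular}{cllll}
\toprule
Action & Card & Edits & Triggered when & Effect\\
\midrule
symbol $y$ & Rotlung Reanimator & Cleric $\mapsto x$, Zombie $\mapsto y$ & an $x$ dies & create a 2/2 token of type $y$\\
$\up{i}$ & Hungry Lynx & Rat $\mapsto x$, Cat $\mapsto T_i$ & an $x$ dies & put a $+1/+1$ counter on each $T_i$ you control\\
$\down$ & Noxious Ghoul & Zombie $\mapsto x$ & an $x$ enters & all non-$x$ creatures get $-1/{-1}$ this turn\\
$\drain$ & Vengeful Dead & Zombie $\mapsto x$ & an $x$ dies & each opponent loses 1 life\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{The Board}
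For each action in each split rule we take one creature, edited as in Table \ref{tab:actions}. These are the \emph{rule creatures}. In a rule with two actions, Bob controls the creature for the first and Alice the creature for the second. In a rule with one action, Alice controls the creature. No right-hand side ends in $T_i$ or $\up{i}$, so these actions always belong to Bob. The action $\drain$ belongs to Alice.

A \emph{machine position} is a position in Alice's main phase, with Alice holding priority, that satisfies the following conditions.
\begin{enumerate}
\item The permanents are the rule creatures, two Plagues naming each label, one Plague naming each $T_i$, and at most one \emph{register token} for each $i$. That token belongs to Bob's side of the battlefield, has $T_i$ as its only creature type, and has no abilities of its own. We write $t_i$ for its toughness.
\item For the rest of the turn, each rule creature has every creature type, and has a toughness bonus that offsets all the Plagues.
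\item Alice's hand contains only Islands, her library is empty, and no card in her graveyard has an ability that works there. Bob has no mana, and his cards lie unusable in his library or in exile.
\item The stack is a nonempty word of actions, written with the top on the left. Any $T_i$ or $\up{i}$ on it is controlled by Bob, and any $\drain$ by Alice.
\end{enumerate}

\subsection{Resolving One Ability}
\begin{lem}\label{lem:step}
In a machine position with stack $\alpha w$, both players must pass. The action $\alpha$ then has the following result, and no player makes a choice.
\begin{enumerate}
\item[(a)] If $\alpha$ is a label $x$, the stack becomes $\rho(x)w$.
\item[(b)] If $\alpha=T_i$ and register token $i$ is absent, it is created with $t_i=1$. The stack becomes $w$.
\item[(c)] If $\alpha=\up{i}$ and register token $i$ is present, $t_i$ rises by $1$. The stack becomes $w$.
\item[(d)] If $\alpha=\down$ and at most one $t_i$ equals $1$, every $t_i$ falls by $1$. If none reaches $0$, the stack becomes $w$. If $t_j$ reaches $0$, that token dies and the stack becomes $\rho(T_j)w$.
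\item[(e)] If $\alpha=\drain$, Bob loses 1 life. The stack becomes $w$.
\end{enumerate}
In each case we again have a machine position, unless the stack is empty or Bob has lost.
\end{lem}

\begin{IEEEproof}
No permanent has an activated ability, neither player has a spell to cast, and by R1 Alice cannot play a land. So both pass and $\alpha$ resolves. The effects in Table \ref{tab:actions} are mandatory and have no targets. They also deal no damage, so the protection granted by a Lynx is irrelevant, as is its end-step ability during a main phase. The rule creatures have every type, so the Ghoul spares them. A Lynx may enlarge them, but they never die.

In (a), a 2/2 token of type $x$ enters under two Plagues. By R3 it has no other type and no bonus. By R2 it dies before any trigger is put on the stack. Its arrival and death trigger exactly the creatures for the rule of $x$, whoever controlled the token. Each player has at most one of these, so there is nothing to order, and by R2 they spell $\rho(x)$ from the top down.

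In (b), Bob creates a 2/2 token under one Plague. By R3 earlier Ghoul effects do not apply to it, so its toughness is $1$. Its arrival triggers nothing, since the only Ghoul watches for the label $Q_k$.

Parts (c) and (e) follow from the card texts, because Bob controls the Lynx and Alice controls the Vengeful Dead. In (d), the creatures that lack type $Q_k$ are exactly the register tokens. If token $j$ dies, it triggers the two creatures for the rule of $T_j$, and these are ordered as in (a).
\end{IEEEproof}

From now on, when we write a stack, we replace each auxiliary label by the word that it stands for. By (a), resolving an auxiliary label leaves this written form unchanged. We may therefore work with the unsplit rules (\ref{r:P})--(\ref{r:halt}).

\subsection{Changing the Registers}
Write $[S]$ for $1$ if the statement $S$ is true and $0$ otherwise.

\begin{lem}\label{lem:shift}
Suppose that a machine position has all $k$ register tokens and stack $P_mQ_nw$, where $0\le m,n\le k$. Then play is forced until the stack is $\down w$, and no register token dies on the way. Including the effect of this $\down$, the total change in $t_i$ is
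\[
[i\le m]-[i\le n].
\]
\end{lem}

\begin{IEEEproof}
By Lemma \ref{lem:step} and rules (\ref{r:P}) and (\ref{r:Q}), $P_m$ performs $\up{m},\dots,\up{1}$, and then $Q_n$ performs $\up{n+1},\dots,\up{k}$ followed by $\down$. Only the last action lowers a toughness. The total change is $[i\le m]+[i>n]-1$, as claimed.
\end{IEEEproof}

Thus $P_{b_r}Q_{a_r}$ raises all the tokens for register $r$ by one, $P_{a_r}Q_{b_r}$ lowers them all by one, and $P_{j-1}Q_j$ lowers token $j$ alone.

\subsection{A Computational Step}
A machine position \emph{represents} a configuration of $U$ with state $q$ if the top of the stack is $q$, all $k$ register tokens are present, and each $t_i$ is one more than the value of the register examined by test $i$. The rest of the stack is arbitrary.

\begin{lem}\label{lem:sim}
From a position that represents a non-halting configuration of $U$, a finite, nonzero number of forced moves leads to a position that represents the next configuration. Neither life total changes.
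\end{lem}

\begin{IEEEproof}
Let the stack be $qw$. We use Lemmas \ref{lem:step} and \ref{lem:shift} throughout.

\emph{An increment.} By (\ref{r:inc}), the tokens for $r$ rise by one and the others are unchanged. None dies, and the stack becomes $q'w$.

\emph{Test $j$, with $r$ positive.} Every token for $r$ has toughness at least $2$. In (\ref{r:test}), $P_{j-1}Q_j$ lowers token $j$, which survives, and $\up{j}$ restores it. Then $P_{a_r}Q_{b_r}$ lowers every token for $r$ by one. They all survive, and the stack becomes $q'w$.

\emph{Test $j$, with $r$ zero.} Now $t_j=1$, so $P_{j-1}Q_j$ kills token $j$ and leaves the other toughnesses unchanged. By (\ref{r:zero}) the stack becomes
\[
T_j\;q''\;w',\qquad\text{where } w'=\up{j}\,P_{a_r}Q_{b_r}\,q'\,w.
\]
The action $T_j$ recreates the token with $t_j=1$. The stack is now $q''w'$ and the toughnesses are as they were at the start. This represents the next configuration, since nothing is required of $w'$.

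In every case the stack is nonempty whenever a player has priority, and no $\drain$ resolves.
\end{IEEEproof}

\subsection{Halting}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Given a Turing machine and its input, compute initial register values by Theorem \ref{thm:korec}. Take a machine position that represents the initial configuration, with stack $q_0$ and Bob at 20 life. Proposition \ref{prop:setup} below constructs one by legal play. Apart from Alice's unspent mana, it depends on the input only through the sizes of the register tokens, so it is computable.

If $U$ never halts, Lemma \ref{lem:sim} applies indefinitely. Every move is forced and neither player ever wins. (As in \cite{cbh}, such a game counts as a draw under rule 104.4b.)

If $U$ halts, Lemma \ref{lem:sim} leads by forced moves to a stack $hw$. By (\ref{r:halt}) the stack then cycles through $hw$, $Dhw$ and $\drain hw$. Each cycle is forced and costs Bob 1 life, so Alice wins.

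An algorithm for the outcome of forced positions would therefore decide the Halting Problem.
\end{IEEEproof}

\section{Discussion}\label{discussion}
\subsection{Comparison with the Original Construction}
The running machine of \cite{cbh} has 18 differently named cards on the battlefield and cycles four spells. Much of its proof is needed because turns pass and the spells must be cast. Casting has to be compelled, a target made unique, the library kept in order, and attacks, mana and Bob's draws suppressed. Further devices move the head, extend the tape and change the state.

None of these tasks arises here. The stack never empties, no spell is cast, nothing is targeted, and a register has no end to run off. The rules of \textit{Magic} enter the simulation only through Lemma \ref{lem:step}. Like the original, the machine uses neither chance nor hidden information.

The cost is speed. Simulation by a register machine is far slower than simulation on a tape. This does not affect Theorem \ref{thm:main}, but a reader who wants to run programs should prefer \cite{yin}. We do not claim that five cards is the minimum.

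\subsection{Real-world Playability and Legality}
Table \ref{tab:deck} lists Alice's deck. None of Bob's cards is used. The mana engine and the general plan of the set-up come from \cite{cbh}.

\begin{table}[t]
\caption{A 60-card Legacy deck for Alice}
\label{tab:deck}
\centering
\begin{tabular}{rll}
\toprule
 & Card & Use\\
\midrule
40 & Island & first mana; filler\\
3 & Lotus Petal & one mana of any colour\\
1 & Grim Monolith & taps for 3 mana, untaps for 4\\
1 & Power Artifact & reduces that untap cost to 2\\
1 & Staff of Domination & turns mana into card draws\\
1 & Gemstone Array & turns mana into coloured mana\\
1 & Reito Lantern & graveyard card to library\\
1 & Claws of Gix & 1 mana: sacrifice a permanent\\
\midrule
1 & Identity Crisis & exiles a hand and graveyard\\
1 & Mythos of Illuna & token copy of a permanent\\
1 & Artificial Evolution & edits a creature type\\
1 & Shields of Velis Vel & $+0/+1$ and all creature types\\
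1 & Riptide Replicator & $X/X$ token of a chosen type\\
1 & Donate & gives a permanent to Bob\\
\midrule
1 & Rotlung Reanimator & creates tokens\\
1 & Hungry Lynx & $\up{i}$\\
1 & Noxious Ghoul & $\down$\\
1 & Vengeful Dead & $\drain$\\
1 & Engineered Plague & sets the size of new tokens\\
\bottomrule
\end{tabular}
\end{table}

\begin{prop}\label{prop:setup}
Suppose that Alice plays first with the deck of Table \ref{tab:deck}, and that Bob takes no action. Suppose that her opening hand is an Island, three \textbf{Lotus Petal}s, \textbf{Grim Monolith}, \textbf{Power Artifact} and \textbf{Staff of Domination}. Then, for any initial configuration of $U$, she can reach in her first main phase a machine position that represents it, with stack $q_0$ and Bob at 20 life.
\end{prop}

\begin{IEEEproof}
\emph{Resources.} The Island and one Petal pay for the Monolith. The other two Petals pay for \textbf{Power Artifact} on it. Each tap and untap of the Monolith now gains one mana. Alice casts the Staff, draws her remaining 53 cards, and casts \textbf{Gemstone Array}, \textbf{Reito Lantern} and \textbf{Claws of Gix}. She has as much mana of each colour as she wants. She can also reuse any card in her graveyard, by returning it to her empty library with the Lantern and drawing it with the Staff. She casts \textbf{Identity Crisis} on Bob.

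\emph{Rule creatures.} She casts the Ghoul, lets its trigger resolve while it is the only creature, and edits it to watch for $Q_k$. She then casts the other three creatures, copies them as needed with \textbf{Mythos of Illuna} (paid for with blue mana), and edits them as in Table \ref{tab:actions}. None enters with type $Q_k$, so nothing triggers.

\emph{Plagues.} Let $N$ be the number of Plagues required. Alice targets herself $N$ times with \textbf{Shields of Velis Vel} (``Creatures target player controls get $+0/+1$ and gain all creature types until end of turn''). She then casts \textbf{Engineered Plague} and copies it $N-1$ times, naming the required type as each one enters. The rule creatures end at their printed toughness.

\emph{Register tokens.} For each $i$, let $v$ be the initial value of the register examined by test $i$. Alice casts \textbf{Riptide Replicator} with $X=v+2$, naming $T_i$, makes one token, and then sacrifices the Replicator to the Claws for reuse. Under its one Plague the token has toughness $v+1$. With \textbf{Donate} she gives Bob the register tokens and his rule creatures. The edits and the Shields survive the change of control. Protection never obstructs her, because her spells that target permanents have no creature types.

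\emph{Starting the machine.} She casts the Replicator once more, with $X=2$ and naming $q_0$, and activates it. With that ability on the stack, she uses eight mana produced beforehand to sacrifice the Island, Power Artifact, Monolith, Staff, Array, Lantern, Replicator and finally the Claws themselves. The abilities of the Claws resolve, and only gain her life. What remains on the stack is the Replicator's ability. It will use the Replicator's last known information to create a 2/2 token of type $q_0$, so it is the action $q_0$. Alice's hand now consists of 39 Islands, and all four conditions for a machine position hold.
\end{IEEEproof}

\section{Conclusion}
Five cards, suitably prepared, make the stack of \textit{Magic: The Gathering} behave as a deterministic rewriting system with counters. Six lines of rules in that system simulate a universal register machine. This recovers the theorem of Churchill, Biderman and Herrick for two players and a tournament-legal deck, with no choice left to either player once the machine starts.

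\begin{thebibliography}{99}

\bibitem{ais}
ais523.
\newblock The Waterfall Model; Flooding Waterfall Model; The Amnesiac From Minsk.
\newblock Esolang wiki, \url{https://esolangs.org}, and related \textit{Magic} forum discussions. Cited from memory.

\bibitem{biderman}
Stella Biderman.
\newblock Magic: the Gathering is as hard as arithmetic.
\newblock arXiv:2003.05119, 2020.

\bibitem{churchill}
Alex Churchill.
\newblock Magic: The Gathering is Turing complete v5, 2012.
\newblock \url{https://www.toothycat.net/~hologram/Turing/}.

\bibitem{cbh}
Alex Churchill, Stella Biderman, and Austin Herrick.
\newblock Magic: The Gathering is Turing complete.
\newblock arXiv:1904.09828, 2019. Also in {\em Fun with Algorithms (FUN 2021)}, LIPIcs 157, pages 9:1--9:19.

\bibitem{riftbound}
Nathan Dalaklis and Beckett Fields.
\newblock Riftbound is Turing complete.
\newblock arXiv:2609.33839, 2026.

\bibitem{ipv}
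Sergiu Ivanov, Elisabeth Pelz, and Sergey Verlan.
\newblock Small universal Petri nets with inhibitor arcs.
\newblock arXiv:1312.4414, 2013.

\bibitem{korec}
Ivan Korec.
\newblock Small universal register machines.
\newblock {\em Theoretical Computer Science}, 168(2):267--301, 1996.

\bibitem{minsky}
Marvin Minsky.
\newblock {\em Computation: Finite and Infinite Machines}.
\newblock Prentice Hall, 1967.

\bibitem{yugioh}
Orazio Nicolosi, Federico Pisciotta, and Lorenzo Bresolin.
\newblock Deciding winning strategies in Yu-Gi-Oh! TCG is hard.
\newblock arXiv:2603.02863, 2026.

\bibitem{rogozhin}
Yurii Rogozhin.
\newblock Small universal Turing machines.
\newblock {\em Theoretical Computer Science}, 168(2):215--240, 1996.

\bibitem{rules}
Wizards of the Coast.
\newblock Magic: The Gathering comprehensive rules.
\newblock \url{https://magic.wizards.com/en/rules}.

\bibitem{yin}
Howe Choong Yin and Alex Churchill.
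\newblock A programming language embedded in Magic: The Gathering.
\newblock In {\em Fun with Algorithms (FUN 2024)}, LIPIcs 291, article 31, 2024.

\end{thebibliography}

\end{document}
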